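# A CURVATURE THRESHOLD FOR THE FINITE CONVERGENCE OF A PRIMAL-DUAL ALGORITHM FOR THE FERMAT-WEBER PROBLEM

Claude

*Autonomous unpublished manuscript*

Michelot and Lefebvre proved that their primal-dual algorithm for the Fermat-Weber problem stops after finitely many steps if the gauges are polyhedral and the set of optimal locations has an interior point. We keep the second hypothesis and ask how far the first can be weakened.

In every dimension $n\ge2$, for facilities which do not lie in a hyperplane, the borderline is quadratic growth. Finite convergence persists if each gauge departs from its linear pieces faster than quadratically. Any gauge which departs from such a piece at most quadratically, near some point of its boundary, yields a counterexample.

For planar problems in general position with piecewise $C^3$ polar balls, we define an explicit number $\Theta$ from curvatures, weights and positions. Every run is finite if $\Theta<1$, and some run is infinite if $\Theta>1$. In an example with one differentiable norm and two facilities at distance $2L$, all runs are finite exactly when $L<1$.

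*Key words*: Fermat-Weber problem, partial inverse method, Douglas-Rachford algorithm, non-polyhedral gauges, finite convergence, lower bounds.

## 1. Introduction

The Fermat-Weber problem asks for a point minimizing a weighted sum of distances to given facilities. The algorithm of Michelot and Lefebvre [9], an instance of Spingarn's partial inverse method [14], lets each facility measure distance with its own gauge. It converges for arbitrary gauges. Finite convergence is proved in [9, Theorem 4.1] under two hypotheses: the set $\mathscr C$ of optimal locations has nonempty interior, and all the gauges are polyhedral. An example in [9] shows that the first cannot be omitted. The role of the second is not examined there.

The partial inverse method is a form of the Douglas-Rachford algorithm [5], and finite convergence has been established in several situations:

- for strictly feasible linear inequalities by Spingarn [15], and for polyhedral functions under suitable conditions in [6, 9]. Further polyhedral or locally polyhedral cases are treated in [7, 10].
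- for feasibility problems satisfying Slater's condition by Bauschke, Dao, Noll and Phan [2]. They consider an affine subspace with a locally polyhedral set, and a certain hyperplane with an epigraph.
- for other pairs of sets in [1], and for two planar cones in [3].

These results assume local polyhedrality or concern indicator functions. A non-polyhedral gauge need be of neither kind, since it may join one of its linear pieces smoothly. We know of no earlier criterion for this case.

We show that the answer depends on a numerical threshold. Consider, in the plane, a boundary point $\bar x$ of $\mathscr C$ where only one facility $a$ is active. Let $w$ be its share of the total weight, and let $\kappa$ be the curvature of the corresponding arc of its polar ball at the dual solution. If
$$\kappa\,|\bar x-a|<2\sqrt{w(1-w)},$$
every run converging to $\bar x$ is finite. If the opposite strict inequality holds, there is an open set of starting points from which $\mathscr C$ is never reached.

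The proof of finite convergence uses positive combinations of the iterates, an idea due to Spingarn [15] and developed in [2]. Our weights are geometric, so these combinations are generating functions. Liu, Lu and Ge [8] use generating functions to prove finite identification in linear programming, where an exact linear identity is available. Here we have only asymptotic inequalities, and we must retain the best constant. The resulting condition can be read as the negation, at every vector of a cone, of Duffin's overdamping inequality [4].

The plan is the following:

- Section 2 recalls the algorithm and introduces the local moduli which govern it.
- Section 3 proves finite convergence below the threshold, in any dimension.
- Section 4 gives the lower bounds. Among planar gauges with one-sided curvatures at the corners of the polar ball, it identifies those which preserve finite convergence for non-collinear facilities.
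- Section 5 determines the threshold for planar problems in general position with smooth arcs.
- Section 6 works out three examples, and Section 7 lists what is left open.

## 2. Problem description and local moduli

Let $\mathscr A$ consist of $m\ge2$ points of $\mathbb R^n$, $n\ge 2$. The problem is to
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\quad\sum_{a\in\mathscr A}w_a\gamma_a(x-a),$$
where $w_a>0$, $\sum_aw_a=1$, and $\gamma_a$ is the gauge of a compact convex neighbourhood of $0$. We write $B_a^0$ for the polar ball and $N_a(p)$ for its normal cone at $p$. The Euclidean product and norm are $(\cdot,\cdot)$ and $|\cdot|$.

The space $H=(\mathbb R^n)^m$ carries the product $\langle U,V\rangle=\sum_aw_a(U_a,V_a)$ and its norm $\|\cdot\|$. We identify $\mathbb R^n$ isometrically with the diagonal of $H$, and call $B$ its orthogonal complement. The projections onto these subspaces are
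$$PU=\sum_aw_aU_a,\qquad QU=U-PU.$$

From $x^0\in\mathbb R^n$ and $p^0\in B$, the algorithm of [9] computes
$$p_a'^k=\operatorname{Proj}_{B_a^0}(x^k-a+p_a^k),\qquad x^{k+1}=x^k-Pp'^k,\qquad p^{k+1}=Qp'^k.\tag{2.1}$$
The sequence $(x^k,p^k)$ is called a *run*. It is *finite* if it is eventually constant. We use two facts from [9, Sections 2 and 3].

**(F1)** A vector $p\in B$ with $p_a\in B_a^0$ for all $a$ is a dual solution if and only if $\bigcap_a(a+N_a(p_a))\ne\emptyset$. This intersection is then $\mathscr C$.

**(F2)** Each run converges to a primal-dual solution. The map $x^k+p^k\mapsto x^{k+1}+p^{k+1}$ is the resolvent of a maximal monotone operator, and it fixes every such solution. It is therefore nonexpansive [13], and the distance from a run to any primal-dual solution is nonincreasing.

**Throughout the paper we assume that $\operatorname{int}\mathscr C\neq\emptyset$.** Since $\gamma_a(x-a)=(p_a,x-a)$ on $a+N_a(p_a)$, the dual solution $p^*$ is unique. Each $p_a^*$ is a *corner* of $B_a^0$, that is, a point whose normal cone has nonempty interior. Put
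$$h_a(x)=\gamma_a(x-a)-(p_a^*,x-a),\qquad \mathscr C_a=a+N_a(p_a^*),\qquad d_a(x)=\operatorname{dist}(x,\mathscr C_a).$$
The function $h_a$ is convex and nonnegative, with zero set $\mathscr C_a$. Hence
$$(u,c-x)\le-h_a(x)\le0\qquad\text{for }u\in\partial h_a(x),\ c\in\mathscr C_a.\tag{2.2}$$

The map $u_a(z)=\operatorname{Proj}_{B_a^0}(z-a+p_a^*)-p_a^*$ is nonexpansive, vanishes exactly on $\mathscr C_a$, and satisfies $u_a(z)\in\partial h_a(z-u_a(z))$. With $y^k=p^k-p^*$, the algorithm becomes
$$u_a^k=u_a(x^k+y_a^k),\qquad x^{k+1}=x^k-Pu^k,\qquad y^{k+1}=Qu^k.\tag{2.3}$$

Let $\bar x\in\mathscr C$. The facility $a$ is *active* at $\bar x$ if $\bar x$ is on the boundary of $\mathscr C_a$. Let $K_a(\bar x)$ be the normal cone to $\mathscr C_a$ at $\bar x$, and let $K(\bar x)=\prod_aK_a(\bar x)$. Fix a closed ball of centre $f$ and radius $r_0>0$ in $\mathscr C$, and put $w_0=\min_aw_a$. Then $(q,\bar x-f)\ge r_0|q|$ for $q\in K_a(\bar x)$, so that
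$$(PU,\bar x-f)\ge r_0\sum_aw_a|U_a|\ge r_0\sqrt{w_0}\,\|U\|\qquad\text{for }U\in K(\bar x).\tag{2.4}$$

**Definition 2.1.** For an active facility, $\delta_a^+(\bar x)$ and $\delta_a^-(\bar x)$ are the upper and lower limits of
$$d_a(x)/|u|\qquad\text{as }(x,u)\to(\bar x,0),\quad u\in\partial h_a(x),\ u\ne0.$$
Further, $\nu_a(\bar x)$ is the least constant such that $\sum_i|q_i|\le\nu_a(\bar x)\,|\sum_iq_i|$ for all finite families in $K_a(\bar x)$. For an inactive facility we set $\delta_a^\pm(\bar x)=0$ and $\nu_a(\bar x)=1$.

Thus $\delta_a^+$ is the usual modulus of metric subregularity of $\partial h_a$. The constant $\nu_a$ is finite by the inequality preceding (2.4), and equals $1$ when $K_a$ is a half-line.

**Lemma 2.1.** *Let $x_i\to\bar x$. Let $u_i\neq0$ be a subgradient of $h_a$ at $x_i$, or a normal to $\mathscr C_a$ at $x_i$. Then $\operatorname{dist}(u_i/|u_i|,K_a(\bar x))\to0$.*

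**Proof.** In both cases $(u_i,c-x_i)\le0$ for all $c\in\mathscr C_a$. Every cluster point of $u_i/|u_i|$ therefore belongs to $K_a(\bar x)$. ∎

In the plane these moduli are given by curvatures. Let $p$ be a corner of a planar polar ball. Its normal cone $N$ is a sector of angle less than $\pi$. Let $v$ be a unit vector on one of the two edges of $N$, and let $e$ be the outer unit normal to $N$ along this edge. One of the two boundary arcs of the ball issuing from $p$ is
$$t\mapsto p+te-g(t)v,\qquad 0\le t\le t_0,\tag{2.5}$$
where $g$ is convex and $g(0)=g'(0+)=0$. The other arc corresponds in the same way to the other edge.

**Definition 2.2.** The *curvature* of the arc (2.5) is $\kappa=\lim_{t\downarrow0}2g(t)/t^2\in[0,+\infty]$, if the limit exists. The arc is *smooth* if $\kappa<+\infty$ and $g$ is differentiable near $0$, with $g'(t)=\kappa t+O(t^{1+\alpha})$ for some $\alpha\in(0,1]$.

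The curvatures exist for piecewise $C^2$ balls and for semialgebraic balls. The arcs of a piecewise $C^3$ ball are smooth. For a polygon, $\kappa=0$.

**Lemma 2.2.** *Let $n=2$ and $\bar x\in\mathscr C$.*

(i) *Suppose that $\bar x=a+rv$, $r>0$, lies on an edge of $\mathscr C_a$ whose arc has curvature $\kappa$. Then $\delta_a^+(\bar x)=\delta_a^-(\bar x)=r\kappa$.*

(ii) *If this arc is also smooth, then*
$$u_a(\bar x+z)=\frac{\max\{(z,e),0\}}{1+r\kappa}\,e+O(|z|^{1+\alpha}).$$

(iii) *If $\bar x=a$ and both arcs at $p_a^*$ have finite curvature, then $\delta_a^+(\bar x)=0$.*

**Proof.** Let $x\neq a$ and let $u\in\partial h_a(x)$ be small and nonzero. Then $x-a$ is normal to $B_a^0$ at $p_a^*+u$, and this point lies on one of the two arcs. In the notation of that arc,
$$u=te-g(t)v,\qquad x-a=r'(v+se),\qquad r'>0,\quad g'(t-)\le s\le g'(t+).$$
Consequently $d_a(x)=r's$ and $|u|/t\to1$. By convexity, $s\ge g(t)/t$, and $s$ lies between the difference quotients of $g$ on $[t-\varepsilon t,t]$ and on $[t,t+\varepsilon t]$. Letting $t\to0$ and then $\varepsilon\to0$ gives $s/t\to\kappa$.

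In case (i), $s\to0$ forces the arc to be the one associated with the edge containing $\bar x$, and $r'\to r$. In case (iii), $r'\to0$, while pairs with $x=a$ give the ratio $0$. This proves (i) and (iii).

For (ii), take $z$ small. If $(z,e)\le0$, then $\bar x+z\in\mathscr C_a$. Otherwise apply the above to $u=u_a(\bar x+z)$ and $x=\bar x+z-u$. We have $t\le|u|\le|z|$ and $r'=r+O(|z|)$. Thus
$$(z,e)=t+r'g'(t)=(1+r\kappa)t+O(|z|^{1+\alpha}),$$
and $u=te+O(t^2)$. ∎

## 3. Finite convergence below the threshold

We fix a run, denote its primal limit by $\bar x$, and drop $\bar x$ from the notation. We assume in the three lemmas below that all the $\delta_a^+$ are finite and that
$$\Delta(U):=\sum_aw_a\nu_a\delta_a^+|U_a|^2<2\,\|PU\|\,\|QU\|\qquad\text{for all }U\in K\setminus\{0\}.\tag{3.1}$$

Put $t_k=\|u^k\|$ and $s_k=\sum_{i\ge k}t_i$. By (2.3), the run is finite if $t_k=0$ for all large $k$. Define $V^k\in H$ by $V_a^k=x^k+y_a^k-u_a^k-\bar x$. Then $u_a^k\in\partial h_a(\bar x+V_a^k)$, both $u^k$ and $V^k$ tend to $0$, and
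$$V^k=(x^{k+1}-\bar x)+Qu^{k-1}-Qu^k\qquad(k\ge1).\tag{3.2}$$

**Lemma 3.1.** *We have $s_0<+\infty$. There is a constant $\Gamma\ge1$ such that, for every $\varepsilon\in(0,\frac12]$, some $k_\varepsilon\ge1$ has the following properties.*

(i) *For $k\ge k_\varepsilon$ and $q\in K_a$, we have $(V_a^k,q)\le(\delta_a^++\varepsilon)|u_a^k|\,|q|$.*

(ii) *Let $j\ge k_\varepsilon$, and let $c_k\ge0$ satisfy $S:=\sum_{k\ge j}c_kt_k<+\infty$. Put $W=\sum_{k\ge j}c_ku^k$. Then some $U\in K$ satisfies*
$$\|W-U\|\le\varepsilon S,\qquad\|U\|\le S\le\Gamma\|PU\|,\qquad\sum_{k\ge j}c_k|u_a^k|\le\frac{\nu_a|U_a|}{1-\varepsilon}\quad\text{for all }a.$$

**Proof.** By (2.2), $(u_a^k,\bar x+V_a^k-f)\ge r_0|u_a^k|$. For large $k$ this gives
$$(x^k-x^{k+1},\bar x-f)\ge\tfrac12r_0\sqrt{w_0}\,t_k.$$
The left side telescopes, so $s_0<+\infty$.

For $q\in K_a$ we have $(V_a^k,q)\le d_a(\bar x+V_a^k)|q|$. The distance is zero if $u_a^k=0$, so (i) follows from Definition 2.1.

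Let $q_a^k$ be the projection of $u_a^k$ onto $K_a$. By Lemma 2.1, for large $k$,
$$|u_a^k-q_a^k|\le\varepsilon|u_a^k|,\qquad(1-\varepsilon)|u_a^k|\le|q_a^k|\le|u_a^k|.$$
Take $U=\sum_{k\ge j}c_kq^k$. Applying (2.4) to each $q^k$ gives $|\bar x-f|\,\|PU\|\ge\frac12r_0\sqrt{w_0}\,S$, which provides $\Gamma$. The other inequalities follow from the triangle inequality and the definition of $\nu_a$. ∎

In particular $x^k-\bar x=\sum_{i\ge k}Pu^i$.

**Lemma 3.2.** *The sequence $s_k$ tends to zero at least geometrically.*

**Proof.** Take $\varepsilon=1/(2\Gamma^2)$ and $k\ge k_\varepsilon$. Apply Lemma 3.1(ii) with $j=k+1$ and all weights equal to $1$. Then $S=s_{k+1}$ and $PW=x^{k+1}-\bar x$. From (3.2),
$$\langle V^k,U\rangle\ge\|PU\|^2-\varepsilon S^2-(t_{k-1}+t_k)S\ge\frac{S^2}{2\Gamma^2}-(t_{k-1}+t_k)S.$$
By Lemma 3.1(i), the left side is at most $(1+\max_a\delta_a^+)t_kS$. Hence, for a constant $c$,
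$$s_{k+1}\le c(t_{k-1}+t_k)=c(s_{k-1}-s_{k+1}),$$
that is, $s_{k+1}\le\frac c{1+c}s_{k-1}$. ∎

The number
$$\Lambda=\inf\Big\{\lambda>0:\ \sum_k\lambda^{-k}t_k<+\infty\Big\}$$
is therefore less than $1$. The next estimate is uniform in $\lambda$.

**Lemma 3.3.** *There are $j_0\ge1$ and $G>0$ such that*
$$\sum_{k\ge j}\lambda^{j-k}t_k\le G\,s_{j-1}\qquad\text{for all }j\ge j_0\text{ and }\lambda\in(\Lambda,1).$$

**Proof.** By (3.1) and compactness, there is $\eta\in(0,1)$ such that, on $K$,
$$\Delta(U)\le2(1-\eta)\|PU\|\,\|QU\|,\qquad\min\{\|PU\|,\|QU\|\}\ge\eta\|U\|.$$
The arithmetic-geometric mean inequality then gives, for all $\rho>0$ and $U\in K$,
$$\rho\|PU\|^2+\rho^{-1}\|QU\|^2-\Delta(U)\ge\eta^3(\rho+\rho^{-1})\|U\|^2.\tag{3.3}$$

Let $\varepsilon\in(0,\frac12]$, $j\ge k_\varepsilon$ and $\rho=\lambda/(1-\lambda)$. Take $S,W,U$ from Lemma 3.1(ii) with $c_k=\lambda^{j-k}$, and put $V=\sum_{k\ge j}c_kV^k$. Exchanging absolutely convergent sums, we find
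$$\sum_{k\ge j}c_k(x^{k+1}-\bar x)=\rho\sum_{i\ge j}(c_i-1)Pu^i=\rho PW-\rho(x^j-\bar x),$$
$$\sum_{k\ge j}c_k(Qu^{k-1}-Qu^k)=Qu^{j-1}+\rho^{-1}QW.$$
By (3.2), $V$ is the sum of these two vectors. Since $|x^j-\bar x|\le s_j$ and $\|W-U\|\le\varepsilon\Gamma\|U\|$, we obtain
$$\langle V,U\rangle\ge\rho\|PU\|^2+\rho^{-1}\|QU\|^2-(\rho+\rho^{-1})\big(\varepsilon\Gamma\|U\|+s_{j-1}\big)\|U\|.$$
On the other hand, Lemma 3.1 gives
$$\langle V,U\rangle\le\sum_aw_a\frac{(\delta_a^++\varepsilon)\nu_a}{1-\varepsilon}|U_a|^2\le\Delta(U)+c\,\varepsilon\|U\|^2,$$
with $c$ independent of $\varepsilon$, $j$ and $\lambda$.

If $U=0$, then $S=0$. Otherwise we combine the last two estimates with (3.3) and divide by $(\rho+\rho^{-1})\|U\|$. This yields
$$\eta^3\|U\|\le(c+\Gamma)\varepsilon\|U\|+s_{j-1}.$$
Fix $\varepsilon$ with $(c+\Gamma)\varepsilon\le\eta^3/2$, and let $j_0=k_\varepsilon$. Then $S\le\Gamma\|U\|\le2\Gamma\eta^{-3}s_{j-1}$. ∎

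**Theorem 3.1.** *Suppose that the moduli $\delta_a^+(\bar x)$ are finite and that (3.1) holds at $\bar x\in\mathscr C$. Then every run with primal limit $\bar x$ is finite.*

**Proof.** If $\Lambda=0$, let $\lambda\to0$ in Lemma 3.3. We get $t_k=0$ for $k>j_0$, as required.

Suppose that $\Lambda>0$, and put $\tau_j=\sum_{k\ge j}\Lambda^{-k}t_k$. Lemma 3.3 and monotone convergence give $\tau_j\le G\Lambda^{-j}s_{j-1}<+\infty$ for $j\ge j_0$. Choose an integer $l\ge1$ with $G\Lambda^l\le\frac12$. Splitting the sum $s_{j-1}$ at the index $j+l$, we obtain
$$\tau_{j+l}\le\tau_j\le\frac G\Lambda(\tau_{j-1}-\tau_{j+l})+\frac12\tau_{j+l}.$$
Thus $\tau_{j+l}\le\frac{2G}{2G+\Lambda}\tau_{j-1}$. The sequence $\Lambda^{-k}t_k$ then decays geometrically, contrary to the definition of $\Lambda$. ∎

**Definition 3.1.** A gauge $\gamma$ is *steep* if, for every corner $p$ of its polar ball, with normal cone $N$,
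$$\frac{\gamma(x)-(p,x)}{\operatorname{dist}(x,N)^2}\to+\infty\qquad\text{as }\operatorname{dist}(x,N)\to0,\quad|x|=1,\ x\notin N.$$

Polyhedral gauges are steep. So are gauges for which the numerator is at least a positive multiple of $\operatorname{dist}(x,N)^q$ on the unit sphere, with $q<2$.

**Corollary 3.1.** *Suppose that the facilities do not lie in a hyperplane. If all the $\delta_a^+$ vanish on $\mathscr C$, and in particular if all the gauges are steep, then every run is finite.*

**Proof.** Let $U\in K(\bar x)\setminus\{0\}$. By (2.4), $PU\ne0$. If $QU=0$, one vector $q\neq0$ belongs to every $K_a(\bar x)$. Since $\mathscr C_a$ is a cone with apex $a$, we then have $(q,a)=(q,\bar x)$ for all $a$, which is excluded. So the right side of (3.1) is positive, and Theorem 3.1 applies when the $\delta_a^+$ vanish.

Now let $\gamma_a$ be steep. For $x\notin\mathscr C_a$ and $u\in\partial h_a(x)$, (2.2) gives $d_a(x)/|u|\le d_a(x)^2/h_a(x)$. The last quotient is positively homogeneous of degree one in $x-a$. On the unit sphere it is bounded, and it tends to $0$ with $d_a(x)$. It therefore tends to $0$ at every boundary point of $\mathscr C_a$, including $a$. Hence $\delta_a^+=0$. ∎

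## 4. Lower bounds

A point $\bar x\in\mathscr C$ is *simple* if exactly one facility $a$ is active there and $K_a(\bar x)$ is a half-line $\mathbb R_+e$, $|e|=1$. We fix such a point and write
$$w=w_a,\qquad\sigma=2\sqrt{w(1-w)}.$$
For $U\in K(\bar x)$ we have $\|PU\|^2=w\|U\|^2$, so (3.1) reduces to $\delta_a^+(\bar x)<\sigma$. We show that the constant $\sigma$ cannot be improved.

**Lemma 4.1.** *If $0<\delta<\delta_a^-(\bar x)$, then $|u_a(z)|\le d_a(z)/(1+\delta)$ for all $z$ near $\bar x$.*

**Proof.** Choose $\delta'\in(\delta,\delta_a^-(\bar x))$. Suppose that $u=u_a(z)\ne0$, and put $x=z-u$. For $z$ near $\bar x$, we have $d_a(x)\ge\delta'|u|>0$. Let $c$ be the projection of $x$ onto $\mathscr C_a$, and let $e'=(x-c)/d_a(x)$. By Lemma 2.1, both $e'$ and $u/|u|$ tend to $e$ as $z\to\bar x$. Hence
$$d_a(z)\ge(z-c,e')=d_a(x)+(u,e')\ge(\delta'+1-o(1))|u|.\qquad∎$$

**Lemma 4.2.** *Let $0<\delta<\delta_a^-(\bar x)$, $\beta=1/(1+\delta)$ and $\theta\ge0$. Define $D_0=1$, $Y_0=\theta$ and*
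$$D_{k+1}=D_k-w\beta(D_k+Y_k),\qquad Y_{k+1}=(1-w)\beta(D_k+Y_k).\tag{4.1}$$
*Suppose that $(x^0,p^0)$ is close enough to $(\bar x,p^*)$ and that $|y_a^0|\le\theta d_a(x^0)$. Then $d_a(x^k)\ge D_kd_a(x^0)$ as long as $D_0,\dots,D_k$ are positive.*

**Proof.** By (F2), the whole run stays close to $(\bar x,p^*)$. Hence $u_b^k=0$ for $b\ne a$, and Lemma 4.1 gives $|u_a^k|\le\beta(d_a(x^k)+|y_a^k|)$. By (2.3),
$$d_a(x^{k+1})\ge d_a(x^k)-w|u_a^k|,\qquad|y_a^{k+1}|=(1-w)|u_a^k|.$$
Assume that $|y_a^k|\le(Y_k/D_k)d_a(x^k)$ and $D_{k+1}>0$. It follows that
$$d_a(x^{k+1})\ge\frac{D_{k+1}}{D_k}d_a(x^k),\qquad|y_a^{k+1}|\le\frac{Y_{k+1}}{D_k}d_a(x^k)\le\frac{Y_{k+1}}{D_{k+1}}d_a(x^{k+1}).$$
We conclude by induction. ∎

The function
$$\varphi(\lambda)=w\frac{\lambda}{1-\lambda}+(1-w)\frac{1-\lambda}{\lambda},\qquad0<\lambda<1,$$
has minimum value $\sigma$.

**Theorem 4.1.** *Let $\bar x$ be a simple point.*

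(i) *Suppose that $\delta_a^-(\bar x)>\sigma$, and let $\varphi(\lambda)<\delta_a^-(\bar x)$. There is a nonempty open set of starting points in $\mathbb R^n\times B$ for which*
$$\operatorname{dist}(x^k,\mathscr C)\ge\lambda^k\operatorname{dist}(x^0,\mathscr C)>0\qquad\text{for all }k.$$

(ii) *Let $0<\delta<\min\{\delta_a^-(\bar x),\sigma\}$, and define $\psi\in(0,\pi/2)$ by*
$$\sin^2\psi=\frac{\sigma^2-\delta^2}{4(1-w)(1+\delta)}.$$
*If $p^0=p^*$ and $x^0\notin\mathscr C$ is close enough to $\bar x$, then $x^k\notin\mathscr C$ for all $k\le\pi/(2\psi)$.*

**Proof.** Near $\bar x$, the distance to $\mathscr C$ equals $d_a$.

(i) Take $\delta=\varphi(\lambda)$ and $\theta=(1-w)(1-\lambda)/(w\lambda)$. Then $\beta(1+\theta)=(1-\lambda)/w$, and (4.1) has the solution $(D_k,Y_k)=\lambda^k(1,\theta)$. Lemma 4.2 applies to all starting points near $(\bar x,p^*)$ with $|y_a^0|<\theta d_a(x^0)$. These form a nonempty open set.

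(ii) Take $\theta=0$. The matrix of (4.1) has trace $1+\beta(1-2w)$ and determinant $R^2=\beta(1-w)$. Its eigenvalues are $R\exp(\pm i\psi)$. Since $D_1=1-w\beta$,
$$D_k=R^k\Big(\cos k\psi+\frac{1-\beta}{2R\sin\psi}\sin k\psi\Big).$$
This is positive for $k\psi\le\pi/2$. ∎

Thus, when the moduli approach $\sigma$ from below with $w$ fixed, the worst-case number of steps grows at least like $(\sigma-\delta_a^-)^{-1/2}$.

**Corollary 4.1.** *Let $p$ be a corner of the polar ball of a gauge $\gamma$, let $N$ be its normal cone, and put $h=\gamma-(p,\cdot)$. Assume one of the following:*

(a) *$h\le M\operatorname{dist}(\cdot,N)^2$, for some $M>0$, on an open set which meets the boundary of $N$;*

(b) *$n=2$ and one of the arcs at $p$ has curvature in $(0,+\infty]$.*

*Then there is a problem with $n+1$ affinely independent facilities and $\operatorname{int}\mathscr C\ne\emptyset$ in which a nonempty open set of starting points gives infinite runs. One facility carries $\gamma$ and the others carry a polyhedral norm. If $\gamma$ is a norm, all of them may carry $\gamma$ instead.*

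**Proof.** Place a facility with gauge $\gamma$ and weight $\frac12$ at the origin. We first find a boundary point $x_0\ne0$ of $N$, with a unique supporting hyperplane, at which $\delta^-(x_0)>0$. In case (b), use Lemma 2.2(i).

In case (a), boundary points with a unique supporting hyperplane are dense in the boundary, by [12, Theorem 25.5]. Choose such an $x_0$ in the given open set. Let $x$ be near $x_0$, $u\in\partial h(x)\setminus\{0\}$ and $d=\operatorname{dist}(x,N)$. For small $s>0$,
$$s|u|\le h(x+su/|u|)\le M(d+s)^2.$$
Letting $s\to0$ shows that $d>0$. Taking $s=d$ gives $\delta^-(x_0)\ge1/(4M)$.

By homogeneity, $\delta^-(Lx_0)=L\delta^-(x_0)$ for $L>0$. Choose $\bar x=Lx_0$ with $\delta^-(\bar x)>1$. Take a polyhedral norm whose polar ball has a corner at $-p$, or take $\gamma$ itself if it is a norm. Let $N'$ be the normal cone at that corner. Place $n$ facilities with this norm and weights $1/(2n)$ at linearly independent points of $\bar x-\operatorname{int}N'$.

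By (F1), $(p,-p,\dots,-p)$ is a dual solution, and $\mathscr C$ coincides with $N$ near $\bar x$. So $\mathscr C$ has interior points, and $\bar x$ is simple with $\sigma=1$. Theorem 4.1(i) applies. ∎

**Corollary 4.2.** *Let $\gamma$ be a planar gauge such that the curvatures at all corners of its polar ball exist in $[0,+\infty]$. The following are equivalent:*

(1) *All these curvatures are zero.*

(2) *Every run is finite in every problem with non-collinear facilities and $\operatorname{int}\mathscr C\ne\emptyset$ in which each gauge is either $\gamma$ or polyhedral.*

**Proof.** Lemma 2.2 and Corollary 3.1 show that (1) implies (2). Corollary 4.1(b) gives the converse. ∎

## 5. The exact threshold in the plane

Theorem 4.1 does not cover the vertices of $\mathscr C$, where two facilities interact. We now show that (3.1), imposed on all of $\mathscr C$, accounts for this interaction as well.

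Let $n=2$, and suppose that the arcs at the corners $p_a^*$ are smooth. We also assume *general position*: each point of $\mathscr C$ lies on at most two of the $2m$ closed edges of the sectors $\mathscr C_a$, and two edges through the same point of $\mathscr C$ are not parallel. An arbitrarily small displacement of the facilities achieves this without changing $p^*$.

By Lemma 2.2, an active facility has the modulus $\delta_a(\bar x)=\kappa|\bar x-a|$, where $\kappa$ is the curvature associated with an edge containing $\bar x$. Define
$$\Theta=\sup\left\{\frac{\sum_aw_a\delta_a(\bar x)|U_a|^2}{2\|PU\|\,\|QU\|}\ :\ \bar x\in\operatorname{Bd}\mathscr C,\ U\in K(\bar x)\setminus\{0\}\right\}.\tag{5.1}$$
The denominator is nonzero, by (2.4) and because no two active facilities have a common normal.

Along the interior of a side of the polygon $\mathscr C$, the quotient is $\delta_a(\bar x)/(2\sqrt{w_a(1-w_a)})$. This is affine in $\bar x$, and its limits occur among the quotients at the two ends. So $\Theta$ is finite and is attained at a vertex.

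At a vertex which is a facility, the quotient is $0$. At any other vertex, two facilities are active. Call them $1$ and $2$, with independent outer unit normals $e_1,e_2$. Then $U_i=T_ie_i$ with $T_i\ge0$, the other components of $U$ vanish, and
$$\|PU\|^2=|w_1T_1e_1+w_2T_2e_2|^2,\qquad\|QU\|^2=w_1T_1^2+w_2T_2^2-\|PU\|^2.\tag{5.2}$$
Computing $\Theta$ thus takes one maximization in a single variable per vertex.

The next lemma follows the classical method of Perron [11].

**Lemma 5.1.** *Let $F$ be a continuous map and $J$ a linear map of a Euclidean space into itself. Suppose that $J\zeta=\lambda\zeta$ with $\zeta\neq0$ and $0<\lambda<1$. Suppose also that $F(z)=Jz+O(|z|^{1+\alpha})$, $\alpha>0$, as $z\to0$ in an open cone containing $\zeta$. Then $F$ has an orbit $z^k=\lambda^k\zeta+o(\lambda^k)$, $k\ge k_0$.*

**Proof.** Choose $\mu\in(\lambda^{1+\alpha},\lambda)$ which is not the modulus of an eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\mu$. There are $c$ and $0<\mu_-<\mu<\mu_+$ such that
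$$\|J^i\Pi_-\|\le c\mu_-^i,\qquad\|J^{-i}\Pi_+\|\le c\mu_+^{-i}\qquad(i\ge0),$$
the inverse being taken on the range of $\Pi_+$.

The set $X$ of sequences $(\eta^k)_{k\ge k_0}$ with $|\eta^k|\le\mu^k$ is convex and compact in the product topology. For $\eta\in X$, put $R_k=(F-J)(\lambda^k\zeta+\eta^k)$. Given $\varepsilon>0$, we have $|R_k|\le\varepsilon\mu^k$ throughout $X$ if $k_0$ is large. Define
$$\Phi(\eta)^k=\sum_{k_0\le i<k}J^{k-1-i}\Pi_-R_i-\sum_{i\ge k}J^{k-1-i}\Pi_+R_i.$$
The series converge uniformly on $X$, so $\Phi$ is continuous. Moreover,
$$|\Phi(\eta)^k|\le c\,\varepsilon\mu^k\Big(\frac1{\mu-\mu_-}+\frac1{\mu_+-\mu}\Big).$$
For small $\varepsilon$, $\Phi$ maps $X$ into itself and has a fixed point by the Schauder-Tychonoff theorem. This fixed point satisfies $\eta^{k+1}=J\eta^k+R_k$. Hence $z^k=\lambda^k\zeta+\eta^k$ is an orbit of $F$. ∎

**Theorem 5.1.** *Consider a planar problem in general position, with $\operatorname{int}\mathscr C\ne\emptyset$ and smooth arcs at the corners $p_a^*$. If $\Theta<1$, every run is finite. If $\Theta>1$, some run is infinite.*

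**Proof.** We have $\nu_a=1$ whenever $\delta_a>0$. So $\Theta<1$ implies (3.1) at every point of $\mathscr C$, and Theorem 3.1 gives the first assertion.

Let $\Theta>1$, and take a vertex $\bar x$ and a vector $U$ attaining it. Use the notation (5.2), and put $\sigma_i=2\sqrt{w_i(1-w_i)}$. If $\delta_i(\bar x)>\sigma_i$ for some $i$, the same holds at nearby points of the side of $\mathscr C$ with normal $e_i$. These points are simple, and Theorem 4.1(i) applies. We may therefore assume that $\delta_i\le\sigma_i$ for $i=1,2$.

For $\rho>0$, let $M(\rho)$ be the symmetric matrix of the quadratic form
$$T\mapsto\rho\|PU\|^2+\rho^{-1}\|QU\|^2-w_1\delta_1T_1^2-w_2\delta_2T_2^2.$$
Its entries are
$$M_{ii}=w_i\Big(\rho w_i+\frac{1-w_i}\rho-\delta_i\Big)\ge0,\qquad M_{12}=(\rho-\rho^{-1})w_1w_2(e_1,e_2).$$
For the maximizing $U$ and $\rho_0=\|QU\|/\|PU\|$, the form is negative at a nonnegative vector $T$. Hence $M_{12}(\rho_0)<0$. It follows that $M_{12}<0$ on the whole of the interval $I$, equal to $(0,1)$ or to $(1,+\infty)$, which contains $\rho_0$.

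Since $e_1,e_2$ are independent, both forms in (5.2) are positive definite on $\mathbb R^2$. So $M(\rho)$ is positive definite for very small and for very large $\rho$. There is therefore a $\rho\in I$ at which its least eigenvalue is zero. As $M_{12}(\rho)<0$, its kernel contains a vector $T$ with $T_1,T_2>0$. From now on $U$ is the vector associated with this $T$. The equation $M(\rho)T=0$ reads
$$\big(\rho PU+\rho^{-1}(QU)_i,\ e_i\big)=\delta_iT_i,\qquad i=1,2.\tag{5.3}$$

In the variables $\xi=x-\bar x$ and $y$, the iteration (2.3) is the map $F(\xi,y)=(\xi-Pu,Qu)$, where $u_a=u_a(\bar x+\xi+y_a)$. Let $J$ be the linear map obtained by replacing $u_i$ with $(\xi+y_i,e_i)e_i/(1+\delta_i)$ for $i=1,2$, and the other components with $0$. Put
$$\zeta=(\xi,y)=\big((1+\rho)PU,\ (1+\rho^{-1})QU\big).$$
By (5.3), $(\xi+y_i,e_i)=(1+\delta_i)T_i>0$. Consequently
$$J\zeta=(\rho PU,QU)=\frac\rho{1+\rho}\,\zeta.$$
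By Lemma 2.2(ii), $F(z)=Jz+O(|z|^{1+\alpha})$ in the open cone where $(\xi+y_i,e_i)>0$ for $i=1,2$. Lemma 5.1 now gives a run which converges to $(\bar x,p^*)$ without reaching it. ∎

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, move each facility from $a$ to $La$, with $L>0$. Every run of the new problem is finite if $L\Theta<1$, and some run is infinite if $L\Theta>1$.*

**Proof.** The dual solution, the curvatures and the normals are unchanged, while the distances $|\bar x-a|$ are multiplied by $L$. ∎

**Remark 5.1.** When $\Theta>0$, finite convergence thus depends on the unit of length. Multiplying all the gauges by $c>0$ leaves $\mathscr C$ unchanged and divides $\Theta$ by $c$. For the problems of this section, any $c>\Theta$ restores finite convergence.

## 6. Examples

**Problem 1.** Take $a=(-L,0)$ and $b=(L,0)$, with weights $\frac12$ and the common norm
$$\gamma(x)=\begin{cases}|x_1|&\text{if }|x_2|\le|x_1|,\\ \sqrt2\,|x|-|x_2|&\text{otherwise.}\end{cases}$$
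The polar ball is the lens $p_1^2+(|p_2|+1)^2\le2$. It is strictly convex, so $\gamma$ is $C^1$ away from $0$. Here $p_a^*=-p_b^*=(1,0)$, and $\mathscr C$ is the square $|x_1|+|x_2|\le L$.

*All runs are finite if and only if $L<1$.*

Indeed, each arc has curvature $1/\sqrt2$. At the vertices $(0,\pm L)$, both moduli equal $L$ and the normals are orthogonal. By (5.2), $2\|PU\|\|QU\|=\|U\|^2$ there. Thus $\Theta=L$, which settles the case $L<1$.

For $L\ge1$, including the critical value, we check directly that the run from $x^0=(0,L+1)$, $p^0=0$ is infinite. Suppose that
$$x^k=(0,L+d),\qquad p_a^k=-p_b^k=(1-y,0),\qquad d\ge y>0,$$
as is the case for $k=0$. Relative to the centre $(0,-1)$ of the upper arc, the point $x^k-a+p_a^k$ has coordinates $(L+1-y,\,L+1+d)$. It lies outside the corresponding disc, at the polar angle $\pi/4+\tau$, where
$$0<\tau<\frac\pi2,\qquad\tan\tau=\frac{d+y}{2L+2+d-y}\le\frac d2.$$
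Hence $p_a'^k=(\cos\tau-\sin\tau,\ \cos\tau+\sin\tau-1)$, and $p_b'^k$ is its mirror image in the vertical axis. By (2.1), the next iterate has the same form, with
$$d^+=d-\sin\tau+1-\cos\tau,\qquad y^+=\sin\tau+1-\cos\tau>0.$$
Since $d^+-y^+=d-2\sin\tau\ge0$, the induction continues, and $x^k\notin\mathscr C$ for all $k$.

Theorem 4.1 quantifies both sides of the threshold. For $L<1$, some runs stay outside $\mathscr C$ for all
$$k<\frac{\pi}{2\arcsin\sqrt{(1-L)/2}}.$$
For $L>1$, the lower bound of Theorem 4.1(i) holds for every $\lambda$ with
$$\frac12\le\lambda<\frac12\Big(1+\sqrt{\frac{L-1}{L+1}}\Big).$$

**Problem 2.** For $1/\sqrt2<c<1$, we combine the Euclidean and rectilinear norms of the plane in two ways:
$$\gamma'(x)=\max\{|x|,\,c\|x\|_1\},\qquad\gamma''(x)=\min_z\{|x-z|+c\|z\|_1\}.$$
The second is the travel time when a faster rectilinear mode of transport is available. Neither norm is polyhedral.

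The polar ball of $\gamma'$ is the convex hull of the unit disc and the square $[-c,c]^2$. Its boundary leaves each corner along two segments. By Corollary 4.2, $\gamma'$ gives finite convergence whenever the facilities are non-collinear and $\operatorname{int}\mathscr C\ne\emptyset$.

The polar ball of $\gamma''$ is the intersection of the same disc and square. Each corner has an arc of curvature $1$. By Corollary 4.1, finite convergence fails in a problem with three non-collinear facilities, all carrying $\gamma''$, and $\operatorname{int}\mathscr C\ne\emptyset$.

**Problem 3.** The polyhedral theorem of [9] allows the facilities to lie in a hyperplane. The following example shows that this is no longer possible if one assumes only that the $\delta_a^+$ vanish.

Take $a=(-1,0)$ and $b=(1,0)$, with equal weights. Let
$$B_a^0=\{p:\ -1\le p_1\le1-\max(p_2^3,-p_2)\},$$
and let $B_b^0$ be its mirror image in the vertical axis. Then $p_a^*=-p_b^*=(1,0)$, and $\mathscr C$ is the triangle with vertices $a$, $b$ and $(0,-1)$. The four arcs at $p_a^*$ and $p_b^*$ have curvature zero, so all the moduli vanish.

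Suppose that $x^k=(0,\xi)$ and $p_a^k=-p_b^k=(q,0)$, with $0<\xi<1$ and $0<q\le1$. Let $t\in(0,\xi)$ solve $t+3t^2(q+t^3)=\xi$. The vector
$$(1+q,\xi)-(1-t^3,t)=(q+t^3)(1,3t^2)$$
is normal to $B_a^0$ at $(1-t^3,t)$, so this point is $p_a'^k$. The next iterate has the same form, with $\xi-t>0$ and $1-t^3$ in place of $\xi$ and $q$. The run never enters $\mathscr C$.

## 7. Concluding remarks

For facilities not contained in a hyperplane, the polyhedrality required in [9] can be replaced by superquadratic growth away from the linear pieces. It cannot be replaced by quadratic growth. In the quadratic case the outcome depends on the weights and on the scale of the problem, and Theorem 5.1 locates the transition for planar problems in general position with smooth arcs.

Three questions are not settled here. The critical case $\Theta=1$ is decided only for Problem 1. For $n\ge3$, or without general position, condition (3.1) is sufficient, but we have shown it to be sharp only at simple points with $\delta_a^-=\delta_a^+$. Finally, Corollary 4.2 does not classify planar gauges for which $g(t)/t^2$ has no limit at some corner.
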